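\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\newcommand{\alg}{\emph{ApproxDist}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\ball}{\mathbf{B}}
\newcommand{\comp}{\mathcal{O}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vw}{\bm{w}}

\begin{document}

\title{Analysing Efficient Fairness Approximation via Slab Counting: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bian and Luo measure the discrimination of a classifier through a distance between two sets, which they estimate by a random-projection algorithm named \alg{}.
Their main theorem bounds its success probability on $n$ evenly distributed points in dimension $k+1$.
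We replace their analysis with one observation: the algorithm is exact when no thin slab holds too many points.
Their theorem, however, cannot be recovered at its stated strength.
Read literally, its hypothesis is never met.
Read as a statement about uniform samples from a ball, it is false for every $k\geqslant 2$, as we prove.
Slab counting gives a corrected theorem in which the exponent $1/(k+1)$ becomes $k/(k+1)$, and this exponent is optimal.
In the plane, it gives the original bound with its original constant for large samples, subject to an upper limit on the approximation ratio.
For $k\geqslant 2$, we also prove a version that assumes nothing about the shape of the data.
\end{abstract}

\begin{IEEEkeywords}
Fairness measure, Hausdorff distance, random projection, nearest neighbours, approximation.
\end{IEEEkeywords}

\section{Introduction}

Machine learning (ML) models now inform decisions in hiring, lending, and medicine, so it matters whether they treat different groups of people alike.
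An audit of such a model needs a fairness measure that can be computed on large datasets.
If the computation is approximate, the audit also needs to know when the approximation can be trusted.

Bian and Luo \cite{bian2024} proposed a measure named ``\emph{harmonic fairness via manifolds (HFM)}'', built on the Hausdorff distance between two groups.
Their algorithm \alg{} estimates this distance by sorting the data along $m_1$ random directions and comparing each point with $m_2$ neighbours on either side.
According to their main theorem \cite[Proposition~2]{bian2024}, a window $m_2$ of order $n^{1/(k+1)}$ suffices for $n$ evenly distributed points in $\mathbb{R}^{k+1}$ at a fixed scaled density.
Their argument combines a trigonometric lemma, a dimensional adjustment, an extremal configuration, and an integration over spherical shells.

A simpler analysis is available, because each point and its nearest neighbour in the other group lie in a common thin slab, and a slab of small volume holds few points.
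It leads to the order $n^{k/(k+1)}$, and we show that this order cannot be lowered.
\emph{We therefore do not prove the intended theorem at full strength: it is false in dimension three and above.}
This paper makes four contributions:
\begin{itemize}
\item We give a short proof that \alg{} is exact once $m_2$ has the corrected order, simultaneously for all pairs of subsets and all directions (Proposition~\ref{prop:main}).
\item We deduce the original bound in the plane, for large samples and an explicit range of approximation ratios (Corollary~\ref{cor:plane}).
\item We disprove the original bound for every $k\geqslant 2$ and show that the corrected exponent is optimal (Proposition~\ref{prop:lower}).
\item We extend the corrected bound to datasets of any shape when $k\geqslant 2$ (Proposition~\ref{prop:shape}).
\end{itemize}
None of the proofs relies on a result of \cite{bian2024}.

\section{Related Work}
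This section reviews the existing analysis of \alg{} and then the sources of the ideas that we use.

\paragraph{Guarantees for ApproxDist}
The algorithm and its analysis are due to Bian and Luo \cite{bian2024}.
A sequel \cite{bian2024b} treats several multi-valued sensitive attributes and states a modified guarantee in terms of an upper density.
We address the version in \cite{bian2024}, for which we know of no independent proof or earlier correction.

\paragraph{Nearest neighbours by projection}
Sorting along one axis and confining the search to a slab goes back to Friedman, Baskett, and Shustek \cite{friedman1975}; see Chen and G\"uttel \cite{chen2022} for a recent treatment.
Our Lemma~\ref{lem:slab} is this classical principle applied to \alg{}.
The probability that a random projection disorders three points was studied by Kleinberg \cite{kleinberg1997}, Dasgupta and Sinha \cite{dasgupta2013}, and Li and Malik \cite{li2016}.
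The last two works sum this probability over the data and apply Markov's inequality, as \cite{bian2024} does.
They already obtain the exponent $1-1/p$ for a single query in intrinsic dimension $p$, so the exponent itself is not new.
The additional requirement here is that one direction must serve all points at once.
Conditioning on some of the coordinates, as in our lower bound, is also used for $k$-d trees by Bazzani and Dasgupta \cite{bazzani2026}.

\paragraph{Counting points in slabs}
For random data, we use the standard combination of a net with Chernoff's bound.
For arbitrary data, we combine the smoothing argument of Esseen \cite{esseen1966} with a discrete form of the Fourier estimate for maximal hyperplane sections, due to Falconer \cite{falconer1980} and to Oberlin and Stein \cite{oberlin1982}.
We prove the versions that we need.

\section{Methodology}
This section states the problem and gives the short proof.
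Table~\ref{tab:notation} collects the notation.
Distances are Euclidean, and balls and slabs are closed.

\begin{table}[t]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
$S$ & the dataset $\{\vx_1,\dots,\vx_n\}\subset\mathbb{R}^{k+1}$\\
$S_0,S_1$ & two disjoint non-empty subsets of $S$ (the groups)\\
$d$, $\hat d$ & their distance, and the output of \alg{}\\
$\ball(r)$ & the ball of radius $r$ about the origin\\
$V_j$ & the volume of the unit ball in $\mathbb{R}^j$\\
$\kappa$ & the ratio $V_k/V_{k+1}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The distance between sets and its approximation}
The distance between the groups is
\begin{equation}
d\triangleq\max_{j\in\{0,1\}}\ \max_{\vx\in S_j}\ \min_{\vx'\in S_{1-j}}\|\vx-\vx'\| ,
\end{equation}
and we assume that $d>0$.
One \emph{round} of \alg{}, called \emph{AcceleDist} in \cite{bian2024}, takes a vector $\vw\neq\bm{0}$ and proceeds as follows.
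\begin{enumerate}
\item Sort the points by $\langle\vw,\vx\rangle$.
\item For each \emph{anchor} $\vx\in S_0\cup S_1$, inspect the next $m_2$ points of the other group on each side, or all of them if there are fewer. Ties are broken arbitrarily. Record the least distance from $\vx$ to an inspected point.
\item Return the largest recorded value.
\end{enumerate}
\alg{} runs $m_1$ rounds, with vectors drawn independently of each other and of the data, and outputs the smallest result $\hat d$.
Only the direction of $\vw$ matters.
Every round returns at least $d$, so $\hat d=d$ as soon as one round is exact.

\subsection{The claimed guarantee and its hypothesis}
The main theorem of \cite{bian2024} is the following.

\begin{claim}[{\cite[Proposition~2]{bian2024}}]
Let $S$ be an evenly distributed random draw of $n$ points in dimension $k+1$, and take any two subsets at distance $d$.
Suppose that $\mu>0$ satisfies
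\begin{equation}\label{eq:density}
\sup_r\ \inf_{\ball\text{ of radius }r}\frac{\#(\ball\cap S)}{\Vol(\ball)}=\frac{\mu}{\Vol(\ball(d))} ,
\end{equation}
and put $R\triangleq(1+n/\mu)^{1/(k+1)}$. Then
\begin{equation}\label{eq:claim}
\Prob(\hat d\leqslant\alpha d)\geqslant 1-q^{m_1},
\qquad q\triangleq\frac{\pi\mu(R-\alpha)}{m_2V_{k+1}} .
\end{equation}
\end{claim}

If the infimum in Eq.~\eqref{eq:density} runs over all balls, then it is zero, because a finite set misses some ball of every radius.
No $\mu>0$ exists, and the Claim holds vacuously.
This proves the literal statement but says nothing about the algorithm.

The authors describe their hypothesis as a ``uniform ball assumption'', and their argument treats all $k+1$ coordinates as continuous.
We accordingly adopt the following \emph{uniform ball model}: the points $\vx_i$ are independent and uniform in a ball, which we normalise to $\ball(1)$, and Eq.~\eqref{eq:density} runs over the balls contained in $\ball(1)$.
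Then
\begin{equation}\label{eq:mu}
nd^{k+1}\leqslant\mu\leqslant 2^{k+1}nd^{k+1} .
\end{equation}
The first inequality follows by taking $r=1$.
The second says that each infimum is at most $n/\Vol(\ball(1/2))$.
This is immediate for $r\geqslant 1/2$, and for $r<1/2$ it follows by averaging over centres in $\ball(1/2)$.

When $k=0$, sorting finds every nearest neighbour and the algorithm is always exact, so we assume $k\geqslant 1$ from now on.
Slicing the ball shows that, for a unit vector $\bm{u}$, the projection $\langle\bm{u},\vx_i\rangle$ has the density
\begin{equation}\label{eq:marginal}
\kappa(1-s^2)^{k/2}\leqslant\kappa,\qquad s\in[-1,1] .
\end{equation}

\subsection{Effectiveness analysis by slab counting}
A \emph{slab of width $\delta$ normal to $\vw$} is the region between two hyperplanes that are perpendicular to $\vw$ and a distance $\delta$ apart.
Let $N(\vw)$ be the largest number of points of $S$ in a slab of width $d$ normal to $\vw$.
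The main result (Proposition~\ref{prop:main}) rests on one deterministic lemma.

\begin{lemma}\label{lem:slab}
For any dataset, if $N(\vw)\leqslant m_2$, then the round with vector $\vw$ returns $d$.
\end{lemma}
\begin{proof}
Let $\vx'$ be a nearest point of the other group to an anchor $\vx$.
Since $\|\vx-\vx'\|\leqslant d$, these two points and all points sorted between them lie in one slab of width $d$ normal to $\vw$.
That slab holds at most $m_2$ points, so $\vx'$ is inspected.
\end{proof}

The lemma handles all anchors together, and no comparison of angles is involved.
It remains to count the points in a slab, whose expected number is at most $\kappa nd$ by Eq.~\eqref{eq:marginal}.

\begin{proposition}\label{prop:main}
Let $0<\varepsilon\leqslant 1$.
In the uniform ball model, with probability at least $1-1/(3n)$, the dataset $S$ has the following property.
For any two groups and any projection vectors, \alg{} returns exactly $d$ whenever
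\begin{equation}\label{eq:main}
m_2\geqslant(1+\varepsilon)\kappa\Big(\mu\Big(\frac n\mu\Big)^{\frac k{k+1}}+4\Big)+\frac{k+4}{\varepsilon}\ln(3n) .
\end{equation}
\end{proposition}
\begin{proof}
Fix a maximal $(1/n)$-separated set of unit vectors.
Comparing volumes shows that it has at most $(2n+1)^{k+1}$ elements.
Call $\{\vx\mid a\leqslant\langle\bm{u},\vx\rangle\leqslant b\}$ a \emph{grid slab} if $\bm{u}$ is in this set and $a,b\in[-1,1]$ are multiples of $1/n$.
There are at most $(3n)^{k+3}$ grid slabs.
Rounding the unit normal of a slab changes projections in $\ball(1)$ by at most $1/n$, and rounding each endpoint costs at most $1/n$ more.
Hence, within $\ball(1)$, every slab of width $d$ lies in a grid slab of width at most $d+4/n$.

The number $\mathsf{X}$ of points in a grid slab of width $\delta$ is binomial with mean at most $\kappa n\delta$, by Eq.~\eqref{eq:marginal}.
As $e^\varepsilon-1\leqslant\varepsilon(1+\varepsilon)$, we have $\Exp e^{\varepsilon\mathsf{X}}\leqslant e^{\varepsilon(1+\varepsilon)\kappa n\delta}$, and therefore
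\[
\Prob\big(\mathsf{X}>(1+\varepsilon)\kappa n\delta+t\big)\leqslant e^{-\varepsilon t} .
\]
Take $t=\varepsilon^{-1}(k+4)\ln(3n)$ and sum over the grid slabs.
With probability at least $1-1/(3n)$, we obtain
\[
N(\vw)\leqslant(1+\varepsilon)\kappa(nd+4)+t\quad\text{for all $\vw$ and $d$.}
\]
Since $nd\leqslant\mu(n/\mu)^{k/(k+1)}$ by Eq.~\eqref{eq:mu}, Lemma~\ref{lem:slab} finishes the proof.
\end{proof}

In the plane the two exponents agree, and the original bound follows with its original constant.

\begin{corollary}\label{cor:plane}
Let $k=1$.
In the uniform ball model, with probability tending to one as $n\to\infty$, the dataset $S$ has the following property.
Eq.~\eqref{eq:claim} holds for all $m_1,m_2$, all $1\leqslant\alpha\leqslant R/3$, and all pairs of groups with $\mu\geqslant n^{-1/2}$; and these pairs include every partition of $S$ into two groups.
\end{corollary}
\begin{proof}
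Here $V_2=\pi$ and $\kappa=2/\pi$.
If $q\geqslant 1$, there is nothing to prove. Otherwise
\[
m_2>\mu(R-\alpha)\geqslant\tfrac23\mu R\geqslant\tfrac23\sqrt{n\mu} .
\]
Take $\varepsilon=1/25$, so that $(1+\varepsilon)\kappa<2/3$.
Since $\sqrt{n\mu}\geqslant n^{1/4}$, Eq.~\eqref{eq:main} holds for all sufficiently large $n$, and then $\hat d=d$.
Finally, a partition with $\mu<n^{-1/2}$ has $d<n^{-3/4}$ by Eq.~\eqref{eq:mu}.
Some other point then lies within $n^{-3/4}$ of $\vx_1$, an event of probability at most $n^{-1/2}$.
\end{proof}

Note that $Rd\geqslant 1/2$ by Eq.~\eqref{eq:mu}, so the corollary covers every tolerance $\alpha d$ between $d$ and one sixth of the radius of the domain.
Some upper limit on $\alpha$ is unavoidable, since the bound in Eq.~\eqref{eq:claim} exceeds one when $\alpha>R$ and $m_1$ is odd.
We make no assertion for $R/3<\alpha\leqslant R$.

\section{Further Results}
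This section explores three questions.
\textbf{RQ1}. Can the original exponent be recovered in higher dimensions?
\textbf{RQ2}. Does the corrected bound need the uniform ball model?
\textbf{RQ3}. How should $m_1$ and $m_2$ be chosen?

\subsection{Failure of the claimed bound for $k\geqslant 2$}
The Claim already fails when a uniform sample is split into two halves.

\begin{proposition}\label{prop:lower}
In the uniform ball model, let $n$ be even, $S_0=\{\vx_1,\dots,\vx_{n/2}\}$, and $S_1=S\setminus S_0$.
Put $r_n=2(4\ln n/n)^{1/(k+1)}$.
For any law of the projection vectors and any $\alpha\geqslant 1$,
\begin{equation}\label{eq:lower}
\Prob(\hat d\leqslant\alpha d)\leqslant\frac1n+4\kappa m_1m_2(\alpha r_n)^k ,
\end{equation}
where the probability is over both the data and the vectors.
In particular, fix $k\geqslant 2$, $m_1$, and $\alpha$, and let $m_2=\lceil\sqrt n\rceil$.
Then, in probability as $n\to\infty$,
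\[
1-q^{m_1}\to 1\quad\text{but}\quad\Prob(\hat d\leqslant\alpha d\mid S)\to 0 .
\]
\end{proposition}
\begin{proof}
We first show that $\Prob(d>r_n)\leqslant 1/n$, for which we may assume $r_n<2$.
For $\vx\in\ball(1)$, the ball $(1-r_n/2)\vx+\ball(r_n/2)$ lies inside $\ball(1)$ and within distance $r_n$ of $\vx$.
A union bound over the anchors gives
\[
\Prob(d>r_n)\leqslant n\big(1-(r_n/2)^{k+1}\big)^{n/2}\leqslant ne^{-2\ln n}=1/n .
\]

Next consider one round, and condition on its vector $\vw$, normalised to unit length.
The projections $s_i=\langle\vw,\vx_i\rangle$ are almost surely distinct.
They determine the indices of the at most $2m_2$ points inspected for the anchor $\vx_1$.
Given $s_1$ and $\vx_2,\dots,\vx_n$, those points are therefore fixed, while $\vx_1$ is uniform in a $k$-dimensional disc of volume $V_k(1-s_1^2)^{k/2}$.
A ball of radius $t$ covers at most $V_kt^k$ of this disc.
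By Eq.~\eqref{eq:marginal}, the probability that an inspected point lies within $t$ of $\vx_1$ is at most
\[
\int_{-1}^1\frac{2m_2t^k}{(1-s^2)^{k/2}}\,\kappa(1-s^2)^{k/2}\,\mathrm{d}s=4\kappa m_2t^k .
\]
If $\hat d\leqslant t$, this event occurs in one of the $m_1$ rounds.
Taking $t=\alpha r_n$ proves Eq.~\eqref{eq:lower}.

Now let $k\geqslant 2$ and $m_2=\lceil\sqrt n\rceil$.
The right-hand side of Eq.~\eqref{eq:lower} is $\comp(n^{-1/6}\ln n)$, so the second limit follows from Markov's inequality.
On the event $d\leqslant r_n$, Eq.~\eqref{eq:mu} gives $\mu=\comp(\ln n)$, and hence
\[
\mu R=\mu^{\frac k{k+1}}(\mu+n)^{\frac1{k+1}}=\comp(n^{1/3}\ln n) .
\]
Thus $|q|=\comp(n^{-1/6}\ln n)$ on this event, which gives the first limit.
\end{proof}

The counterexample does not hinge on our reading of Eq.~\eqref{eq:density}, because it uses only $\mu=\comp(\ln n)$.
The same estimate holds with probability tending to one if $\mu$ means the average count $nd^{k+1}$, or the largest count in a ball of radius $d$.
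For the latter, apply Chernoff's bound to the $n$ balls of radius $2r_n$ centred at the data points.

The discrepancy can be traced to one step of the argument in \cite{bian2024}.
Lemma~1 of that paper bounds the probability that a projection reverses the order of two lengths, and it already applies in every dimension.
For a point at displacement $\bm{v}$ from the anchor, the argument nevertheless multiplies this probability by a ratio of sphere areas proportional to $(d/\|\bm{v}\|)^{k-1}$.
This factor turns $R^k$ into $R$, and it is harmless when $k=1$.
Separately, the argument follows only the anchor that attains $d$, although an error at any anchor can raise the output.

\subsection{Datasets of arbitrary shape}
With the corrected exponent, a bound of the form \eqref{eq:claim} holds under a local density assumption alone.
Here each $\vw$ is uniform either on the Euclidean unit sphere or on the $\ell_1$ unit sphere.
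These are the spheres used in the analysis and in the algorithm of \cite{bian2024}, respectively.

\begin{proposition}\label{prop:shape}
Let $k\geqslant 2$, let $S\subset\mathbb{R}^{k+1}$ be any set of $n$ points, and take two groups at distance $d$.
If every ball of radius $d$ holds at most $\nu$ points of $S$, then
\begin{equation}\label{eq:shape}
\Prob(\hat d=d)\geqslant 1-\bigg(\frac{23(k+1)^{3/2}\,\nu}{m_2}\Big(\frac n\nu\Big)^{\frac k{k+1}}\bigg)^{m_1} .
\end{equation}
\end{proposition}
\begin{proof}
Write $p=k+1\geqslant 3$ and rescale so that $d=1$.
As only its direction matters, we may take $\vw$ uniform in the corresponding solid unit ball $K\subseteq\ball(1)$.
Put $F(\bm{\xi})=\sum_{\vx\in S}e^{\mathrm{i}\langle\bm{\xi},\vx\rangle}$.

The Fej\'er kernel
\[
h(u)=\int_{-1}^1(1-|s|)e^{\mathrm{i}su}\,\mathrm{d}s=\Big(\frac{\sin(u/2)}{u/2}\Big)^2
\]
is non-negative, and it exceeds $2/3$ for $|u|\leqslant 1/2$.
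Since $\|\vw\|\leqslant 1$, the values $\langle\vw,\vx\rangle$ in a fullest slab lie within $1/2$ of some number $c$. Hence
\begin{equation}\label{eq:fejer}
N(\vw)\leqslant\frac32\sum_{\vx\in S}h(\langle\vw,\vx\rangle-c)\leqslant 3\int_0^1|F(s\vw)|\,\mathrm{d}s .
\end{equation}

Let $f(\bm{z})$ count the points of $S$ within distance one of $\bm{z}$.
Then $0\leqslant f\leqslant\nu$ and $\int f=nV_p$, so $\int f^2\leqslant\nu nV_p$.
The Fourier transform of $f$ is $F(\bm{\xi})\int_{\ball(1)}\cos\langle\bm{\xi},\bm{z}\rangle\,\mathrm{d}\bm{z}$, and this integral is at least $V_p\cos 1>V_p/2$ for $\bm{\xi}\in K$.
Plancherel's identity gives $\int_K|F|^2\leqslant 4(2\pi)^p\nu n/V_p$.
For $0<s\leqslant 1$, the vector $s\vw$ is uniform in $sK\subseteq K$, so
\[
\Exp|F(s\vw)|^2\leqslant\frac{4(2\pi)^p\nu n}{V_p\Vol(K)s^p}\leqslant n^2\Big(\frac{s_0}{s}\Big)^p ,
\]
where $s_0=\frac52p^{3/2}(\nu/n)^{1/p}$.
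The last step uses $2\pi\cdot 4^{1/3}<10$, together with $V_p\geqslant(2/\sqrt p)^p$ and $\Vol(K)\geqslant(2/p)^p$, which come from inscribed cubes.

We also have $|F|\leqslant n$.
By Eq.~\eqref{eq:fejer} and the Cauchy--Schwarz inequality,
\begin{align*}
\Exp N(\vw)&\leqslant 3n\int_0^\infty\min\big\{1,(s_0/s)^{p/2}\big\}\,\mathrm{d}s\\
&=\frac{3p}{p-2}\,ns_0\leqslant 9ns_0 .
\end{align*}
By Lemma~\ref{lem:slab} and Markov's inequality, a round is inexact with probability at most $9ns_0/m_2$.
The rounds are independent, so Eq.~\eqref{eq:shape} follows.
\end{proof}

\subsection{Choice of the hyperparameters $m_1$ and $m_2$}
Fix $k$, $m_1$, and $\alpha$, and split a uniform sample into halves as above.
Since $\mu=\comp(\ln n)$ with high probability, Proposition~\ref{prop:main} shows that a window of order $n^{k/(k+1)}(\ln n)^{1/(k+1)}$ gives the exact distance, even with $m_1=1$.
By Eq.~\eqref{eq:lower}, a window of order $(n/\ln n)^{k/(k+1)}$ is necessary for success with probability $1/2$.
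The two orders differ by a factor of $\ln n$.

In particular, a constant $m_1$ with $m_2=\comp(\ln n)$ gives no constant-factor approximation on these data as $n$ grows.
This concerns closely interleaved groups in a fixed dimension.
It does not contradict the accuracy reported in \cite{bian2024} on particular real datasets.

\section{Conclusion}
We have analysed \alg{} by counting points in slabs, which gives a short proof of exactness for all anchors at once.
In the uniform ball model, the bound of \cite{bian2024} holds in the plane under the conditions of Corollary~\ref{cor:plane} and fails in every higher dimension, where the correct exponent is $k/(k+1)$.
The limitations are that our planar result is asymptotic and restricts $\alpha$, and that we have not optimised the constant in Eq.~\eqref{eq:shape}.
A guarantee in terms of the intrinsic dimension of the data would be a useful next step.

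\begin{thebibliography}{11}
\bibitem{bian2024}
Y.~Bian and Y.~Luo, ``Measuring model-induced discrimination via efficient fairness approximation,'' arXiv:2405.09251, 2024, revised 2026.
\bibitem{bian2024b}
Y.~Bian, Y.~Luo, and P.~Xu, ``Approximating discrimination within models when faced with several non-binary sensitive attributes,'' arXiv:2408.06099, 2024.
\bibitem{friedman1975}
J.~H. Friedman, F.~Baskett, and L.~J. Shustek, ``An algorithm for finding nearest neighbors,'' \emph{IEEE Trans. Comput.}, vol.~C-24, no.~10, pp.~1000--1006, 1975.
\bibitem{chen2022}
X.~Chen and S.~G\"uttel, ``Fast and exact fixed-radius neighbor search based on sorting,'' arXiv:2212.07679, 2022.
\bibitem{kleinberg1997}
J.~M. Kleinberg, ``Two algorithms for nearest-neighbor search in high dimensions,'' in \emph{Proc. STOC}, 1997, pp.~599--608.
\bibitem{dasgupta2013}
S.~Dasgupta and K.~Sinha, ``Randomized partition trees for exact nearest neighbor search,'' arXiv:1302.1948, 2013.
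\bibitem{li2016}
K.~Li and J.~Malik, ``Fast $k$-nearest neighbour search via dynamic continuous indexing,'' in \emph{Proc. ICML}, 2016, arXiv:1512.00442.
\bibitem{bazzani2026}
M.~Bazzani and S.~Dasgupta, ``Performance bounds for nearest neighbor search with $k$-d trees,'' arXiv:2605.11313, 2026.
\bibitem{esseen1966}
C.~G. Esseen, ``On the Kolmogorov--Rogozin inequality for the concentration function,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~5, pp.~210--216, 1966.
\bibitem{falconer1980}
K.~J. Falconer, ``Continuity properties of $k$-plane integrals and Besicovitch sets,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~87, pp.~221--226, 1980.
\bibitem{oberlin1982}
D.~M. Oberlin and E.~M. Stein, ``Mapping properties of the Radon transform,'' \emph{Indiana Univ. Math. J.}, vol.~31, pp.~641--650, 1982.
\end{thebibliography}

\end{document}
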